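# Online Decision Making with Nonconvex Global Constraints and an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online decision making problem (ODMP) of Chen, Günlük, Lodi and Wang when the goal set is nonconvex and the number $T$ of time steps is not announced. For convex goals and random arrival order, regret and goal violation $\tilde O(\sqrt T)$ are possible without knowing $T$. We show that every nonconvex goal set destroys this guarantee almost completely. No algorithm keeps both metrics within $O(T/(\log T)^{1+\epsilon})$. Nevertheless, a randomized algorithm achieves $O(T/\log T)$ expected violation with bounded expected regret.

More generally, we determine up to a constant factor all functions $L$ for which one algorithm can have regret and violation at most $L(T)$ at every horizon $T$. The criterion is an explicit series test. It requires no regularity of $L$, it is the same for all nonconvex goal sets, and its dependence on the dimension is optimal.

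## 1 Introduction

This paper concerns the online decision making problem (ODMP) of Chen, Günlük, Lodi and Wang [5], a common extension of online linear programming and online resource allocation. After auxiliary variables are projected out, the offline problem reads

$$
z^*=\max\Big\{\sum_{t=1}^T r^t:\ (r^t,y^t)\in\Omega^t\ \text{ for all } t,\quad \sum_{t=1}^T y^t\in T\Psi\Big\}. \tag{1}
$$

Here $r^t$ is a reward, $y^t\in\mathbb R^m$ is an impact vector, and the goal set $\Psi$ lists the acceptable average impacts.

In the online problem, an adversary fixes local sets $Z^1,\dots,Z^T$. They arrive as $\Omega^t=Z^{\pi(t)}$ for a uniformly random permutation $\pi$. A possibly randomized algorithm must pick $(\hat r^t,\hat y^t)\in\Omega^t$ before it sees the next set. It knows $\Psi$, but it is not told $T$. Its decisions are judged by two metrics:

(i) $\mathrm{Regret}=z^*-\sum_t\hat r^t$;

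(ii) $\mathrm{GoalVio}=\operatorname{dist}(\sum_t\hat y^t,\,T\Psi)$, in Euclidean distance.

For a given algorithm, we write

$$
\mathrm{Loss}(T)=\sup\ \max\{\mathbb E[\mathrm{Regret}],\ \mathbb E[\mathrm{GoalVio}]\},
$$

where the supremum is over feasible instances of length $T$.

For convex $\Psi$, under a strong feasibility assumption, [5] obtains $\mathrm{Loss}(T)=\tilde O(\sqrt T)$. The local sets may be nonconvex, and the algorithm never uses $T$. We ask which horizon-free guarantees remain when the goal set is nonconvex as well.

### 1.1 Practical Motivation: Either-Or Goals

The assortment model in [5] requires each product to be displayed with some minimum frequency $f$. If the retailer may instead drop the product, the acceptable frequencies form the nonconvex set $\{0\}\cup[f,1]$. A fairness rule asking that at least $k$ of $m$ stakeholders reach their quotas is also nonconvex in general.

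Such a goal can be met in several incompatible ways. More data help the decision maker choose among them, but a late change of plan drags the running average through unacceptable values. With a known horizon, the choice can be made well before the end. Otherwise, the process may stop during the change.

### 1.2 Main Contributions

Our results are as follows.

- We characterize the attainable bounds. Let $L_*(t)=\inf_{\tau\ge t}L(\tau)$. For any nonconvex goal set, the guarantee $\mathrm{Loss}(T)\le L(T)$ for all $T$ is attainable, up to a constant factor in $L$, exactly when
$$
\sum_{t\ \ge\ T^2/L(T)^2}\frac{L_*(\min\{t,T\})}{t^2}\ \ge\ 1\qquad\text{for all } T\text{ with }L(T)<T
$$
(Corollary 7). Allowing $L(T)=\infty$ covers any prescribed set of possible horizons.

- For a completely unknown horizon, expected violation $O(T/\log T)$, and even $O(T/(\log T\,\log\log T))$, is attainable with bounded expected regret. Loss $O(T/(\log T)^{1+\epsilon})$ is impossible. The least possible growth of $\sum_{T\le n}\mathrm{Loss}(T)/T^2$ is $\Theta(\log^*n)$ (Corollary 8).

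- The dimension enters the test by multiplying the lower summation limit by $m$. For a union of $N$ convex sets, the factor $1+\log N$ suffices in any dimension. Both factors are optimal in the worst case (Theorems 4 and 6).

The algorithm needs no strong feasibility assumption. If $\Psi$ has interior points, the lower bounds hold even under that assumption.

### 1.3 Related Work

The closest models are ODMP [5] and online stochastic convex programming [1], both of which assume a convex goal set. Regularized online allocation [3, 9] likewise assumes a concave function of the average impact. We are not aware of an earlier horizon-free guarantee for general nonconvex goals in these models.

In standard online learning problems, an unknown horizon costs only a constant factor [8]. Horizon uncertainty is more serious when a fixed total budget must be spent [2], because the right spending rate is then unknown. That difficulty is absent here, since $\Psi$ specifies the rate.

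In repeated games, the difference between known and unknown horizons for nonconvex targets appears as the difference between approachability [4] and weak approachability [16]. That theory concerns adversarial opponents. Here the input is in random order, every goal set allows sublinear loss, and the question is the rate.

For a single known horizon, our test gives the exponent $2/3$ familiar from explore-then-commit problems. This exponent also occurs in mean-variance bandits [14], where mixing two good actions is penalized; see also [13].

We borrow three ideas. Re-solving a sample problem that includes the current request, and analyzing it backwards in time, comes from Kesselheim et al. [7]. Our restart times are drawn by systematic sampling [10]. The lower bound combines Fano's method with the Bunt–Motzkin theorem.

## 2 The Target Learning Problem

In this section, we construct a procedure that starts at a given time and settles on one way of meeting the goal. Section 3 determines when to restart it. Logarithms are natural. Constants hidden in $O(\cdot)$ are absolute, except in Section 4 and Appendix C.

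### 2.1 Basic Assumptions and Targets

We work under two assumptions.

**A1.** There is a compact convex set $Y\subseteq\mathbb R^m$ of diameter at most $1$ such that $\Psi$ is a nonempty closed subset of $Y$, and each $Z^i$ is a nonempty compact subset of $[0,1]\times Y$.

**A2.** Problem (1) is feasible.

The numerical bounds in A1 are a choice of scale, and they give $\mathrm{Loss}(T)\le T$. The coordinatewise bounds in [5] correspond to diameter $O(\sqrt m)$. By translation, we assume $0\in Y$.

Write $\Psi$ as the union of a family $\mathcal P$ of nonempty compact convex *pieces*. We allow two choices:

- $\mathcal P$ consists of all singletons of $\Psi$, and $H:=m$;
- $\mathcal P$ is finite, and $H:=1+\log|\mathcal P|$.

The *cost* of a point $(r,y)\in Z^i$ is the largest reward in $Z^i$ minus $r$. In this section, points are written in cost coordinates $(c,y)$. Every local set contains a point of cost zero, which we call *greedy*. If $c^*$ is the average cost of an optimal solution of (1), then $\mathrm{Regret}=\sum_t(\hat c^t-c^*)$.

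A *selection* on a nonempty set $J\subseteq\{1,\dots,T\}$ chooses a point of $\operatorname{conv}(Z^i)$ for each $i\in J$. For $\rho\in[0,1]$, let $A_J(\rho)$ be the set of average impacts of selections on $J$ with average cost at most $\rho$. This set is nonempty, compact and convex, and it grows with $\rho$.

A *target* is a pair $(P,\rho)\in\mathcal P\times[0,1]$, and $\rho$ is its *level*. Define

$$
d_J(P,\rho)=\operatorname{dist}(A_J(\rho),P),\qquad F_J(a)=\{(P,\rho):d_J(P,\rho)\le a\}.
$$

We omit $J$ when it is the whole index set. By A2, $F(0)$ contains a target of level $c^*$. By compactness, a nonempty $F_J(a)$ contains a target of least level.

### 2.2 Learning the Feasible Targets

The next lemma says that a sample identifies the nearly feasible targets. All of the sampling error is charged to the distance and none to the level. This is possible because expensive decisions can be replaced by greedy ones.

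**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $J$ be a uniformly random set of $n$ indices. Let $a\ge0$ and $x,\delta>0$ satisfy $n\delta^2\ge c_0(H+x)$. Then each of the inclusions*

$$
F(a)\subseteq F_J(a+\delta),\qquad F_J(a)\subseteq F(a+\delta)
$$

*holds with probability at least $1-e^{-x}$. Moreover, every random target $X$, possibly dependent on $J$, satisfies*

$$
\mathbb E\,d(X)\le2\,\mathbb E\,d_J(X)+O(\sqrt{H/n}),\qquad
\mathbb E\,d_J(X)\le2\,\mathbb E\,d(X)+O(\sqrt{H/n}). \tag{2}
$$

*Proof.* For singleton pieces, Lemma 10 (in Appendix B) bounds the Hausdorff distance between $A_J(\rho)$ and $A(\rho)$ by $\delta$, simultaneously for all $\rho$. Both inclusions follow.

For finite $\mathcal P$, fix a piece $P$ and put $x'=x+\log(2|\mathcal P|)$. By a union bound, it suffices that each inclusion, restricted to $P$, fails with probability at most $2e^{-x'}$. We may assume $\delta<1$.

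For the first inclusion, it is enough to consider the least $\rho$ with $d(P,\rho)\le a$, if there is one. Take a selection $(c^i,y^i)$ attaining $d(P,\rho)$. Choose a threshold $q\ge0$ and weights $\alpha_i\in[0,1]$ of average $\delta/2$, with $\alpha_i=1$ when $c^i>q$ and $\alpha_i=0$ when $c^i<q$. Move the $i$th point a fraction $\alpha_i$ of the way to a greedy point.

The new costs lie in $[0,q]$ and have average at most $\rho-q\delta/2$. The average impact has moved by at most $\delta/2$. Apply Lemma 9 to the new impacts and, if $q>0$, to the new costs divided by $q$. With probability at least $1-2e^{-x'}$, restriction to $J$ changes the average impact by at most $\delta/2$ and the average cost by at most $q\delta/2$. In that event, $d_J(P,\rho)\le a+\delta$.

For the second inclusion, fix $\rho$ with $d(P,\rho)>a+\delta$. There is a unit vector $u$ such that

$$
\min_{v\in P}u^\top v-\max_{y\in A(\rho)}u^\top y>a+\delta.
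$$

Lemma 10, applied to this one direction, gives $\mathbb P(d_J(P,\rho)\le a)\le e^{-x'}$. These events increase with $\rho$, so their union over all such $\rho$ obeys the same bound.

Finally, the second inclusion with $\delta=a$ gives

$$
\mathbb P(d(X)>2a)\le\mathbb P(d_J(X)>a)+\min\{1,e^{H-na^2/c_0}\}.
$$

Integrating over $a>0$ proves the first inequality in (2). The other follows in the same way from the first inclusion. $\square$

### 2.3 Bounds for a Single Run

Let $J(s,t)=\{\pi(s+1),\dots,\pi(t)\}$. Algorithm 1 keeps an incumbent target and replaces it only by a strictly cheaper one. Its feasibility test tightens over time, so late replacements are rare. It can still recover if an early sample excluded the optimal target.

**Algorithm 1** A Run Started after Step $\sigma\ge1$, with Parameter $\ell\ge1$

1. Set $t_j=2^j\sigma$ and $\theta_j=7(3/4)^j\sqrt{c_0(H+\ell)/\sigma}$. Begin without an incumbent.
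2. For each epoch $j=0,1,\dots$, perform steps 3 and 4.
3. If $F_j:=F_{J(0,t_j)}(\theta_j)$ is nonempty, let $X_j$ be a member of least level. Make $X_j$ the incumbent if there is none, or if its level is strictly below the incumbent's.
4. For $t=t_j+1,\dots,t_{j+1}$, act as follows.
   - If there is no incumbent, play a greedy point.
   - If the incumbent is $X$, compute a selection on $J(t_j,t)$ attaining $d_{J(t_j,t)}(X)$. Play a random point of $\Omega^t$ whose mean is the point selected for $\Omega^t$.

The selection in step 4 must depend only on $X$ and the multiset of local sets. Equal sets receive equal points, which can be arranged by averaging. Each rounding uses fresh randomness.

**Theorem 2.** *Suppose A1 and A2 hold and $T\ge\sigma$. Whatever decisions were made in the first $\sigma$ steps, Algorithm 1 satisfies*

$$
\sum_{t=\sigma+1}^T(\mathbb E\hat c^t-c^*)_+=O(\sigma e^{-\ell}),\qquad
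\mathbb E[\mathrm{GoalVio}]=O\Big(\sigma+T\sqrt{(H+\ell)/\sigma}\Big).
$$

*Proof.* The case $T=\sigma$ is trivial. Otherwise, let $k$ be the last index with $t_k<T$. For $j\le k$, let $G_j$ be the event

$$
F(6\theta_j/7)\subseteq F_j\subseteq F(8\theta_j/7).
$$

Since $t_j(\theta_j/7)^2=(9/8)^jc_0(H+\ell)$, Lemma 1 gives $\mathbb P(G_j^c)\le2\exp(-(9/8)^j\ell)$. Hence

$$
\sum_{j\le k}t_j\,\mathbb P(G_j^c)\le2\sigma e^{-\ell}\sum_{j\ge0}2^je^{1-(9/8)^j}=O(\sigma e^{-\ell}). \tag{3}
$$

On $G_j$, we have $F(0)\subseteq F_j$, so epoch $j$ has an incumbent of level at most $c^*$. On $G_j\cap G_{j+1}$, the identity $8\theta_{j+1}=6\theta_j$ gives $F_{j+1}\subseteq F_j$, so the incumbent is kept in epoch $j+1$.

Consider a step $t$ of epoch $j$. Condition on $\pi(1),\dots,\pi(t_j)$ and on $\pi(t+1),\dots,\pi(T)$. This determines the incumbent and the selection in step 4, while $\pi(t)$ is uniform on $J(t_j,t)$. The conditional mean of $(\hat c^t,\hat y^t)$ is therefore the average $(\bar c^t,\bar y^t)$ of that selection. If there is no incumbent, set $(\bar c^t,\bar y^t)=(0,\hat y^t)$. It follows that $\mathbb E\hat c^t\le c^*+\mathbb P(G_j^c)$, and (3) proves the first claim.

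For a later step $t'$ of the same epoch, the conditioning above also determines $\mathbb E[\hat y^{t'}-\bar y^{t'}\mid\pi]$. The roundings are independent given $\pi$. Thus the errors $\hat y^t-\bar y^t$ within an epoch are pairwise orthogonal in $L^2$. Each has norm at most $1$, so

$$
\mathbb E\Big\|\sum_{t>\sigma}(\hat y^t-\bar y^t)\Big\|\le\sum_{j\le k}\sqrt{t_j}=O(\sqrt T). \tag{4}
$$

Let $\nu\in\{0,\dots,k+1\}$ be the least index such that $G_j$ holds for all $\nu\le j\le k$. By (3),

$$
\mathbb E\,t_\nu\le\sigma+\sum_{j\le k}2t_j\,\mathbb P(G_j^c)=O(\sigma).
$$

After step $t_\nu$, the incumbent is fixed. Let $e_t$ be the distance from $\bar y^t$ to the piece of the incumbent at step $t$. Distances involving an undefined target count as zero. Since the final piece is convex and $Y$ has diameter at most $1$,

$$
\mathrm{GoalVio}\le t_\nu+\Big\|\sum_{t>\sigma}(\hat y^t-\bar y^t)\Big\|+\sum_{t>\sigma}e_t. \tag{5}
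$$

This also holds when $\nu=k+1$, because then $t_\nu\ge T$.

The incumbent $X$ at any step is one of the $X_j$. The first inequality in (2) gives

$$
\mathbb E\,d(X)\le\sum_{j\le k}\mathbb E\,d(X_j)\le\sum_{j\le k}\Big(2\theta_j+O(\sqrt{H/t_j})\Big)=O(\theta_0).
$$

In epoch $j$, we have $e_t=d_{J(t_j,t)}(X)$, and $J(t_j,t)$ is a uniformly random set. The second inequality in (2) gives $\mathbb Ee_t=O(\theta_0+\sqrt{H/(t-t_j)})$. Therefore

$$
\sum_{t>\sigma}\mathbb Ee_t=O(T\theta_0+\sqrt{HT})=O(T\theta_0).
$$

Substituting this and (4) into (5) completes the proof. $\square$

**Remark 1.** If $\Psi$ is convex, take $\mathcal P=\{\Psi\}$ and restart at every power of two, with $\ell=1+\log\sigma$. Each run then lasts one epoch, and it lacks an incumbent with probability at most $2e^{-\ell}$. By the estimates above, its own steps contribute $O(1)$ to the expected regret and $O(\sqrt{\sigma\ell})$ to the expected violation. Convexity lets us add these contributions. Thus $\mathrm{Loss}(T)=O(\sqrt{T\log(2T)})$ under A1 and A2 alone.

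## 3 Analysis of Loss Profiles

Theorem 2 describes a tradeoff. A restart at time $\sigma$ may waste the first $\sigma$ decisions, but it reduces the later error per step to order $\sqrt{H/\sigma}$. We show that random restarts resolve this tradeoff optimally among all algorithms.

### 3.1 Attainable and Admissible Profiles

A *profile* is a function $L:\{1,2,\dots\}\to[1,\infty]$. It is *attainable* if some algorithm, which may depend on $L$ and $\Psi$, has $\mathrm{Loss}(T)\le L(T)$ for all $T$. With $L_*(t)=\inf_{\tau\ge t}L(\tau)$, put

$$
S_L(s,T)=\sum_{t\ge s}\frac{L_*(\min\{t,T\})}{t^2},
$$

where $s>0$ and the sum is over integers.

**Definition 1.** For $h\ge1$, a profile $L$ is *$h$-admissible* if

$$
S_L\big(hT^2/L(T)^2,\ T\big)\ge1\qquad\text{whenever }L(T)<T.
$$

The lower limit is the sample size needed for accuracy $L(T)/T$. The sum measures how much restart probability the profile can afford between that time and $T$.

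If $L$ is $h$-admissible, then it is $h'$-admissible for $1\le h'\le h$, and $aL$ is $a^2h$-admissible for $a\ge1$. We use repeatedly that $\sum_{t\ge s}t^{-2}\le2/s$, and that this sum is at least $1/s$ for integer $s$.

### 3.2 Sufficiency under Random Restarts

**Lemma 3.** *For every profile $L$, there is a random set of positive integers with the following property. If $L(T)<T$ and $S_L(s,T)\ge1$, then the set has a largest element $\sigma_T\le T$, and*

$$
\sigma_T>s/4\ \text{ surely},\qquad\mathbb E\,\sigma_T\le4L(T).
$$

*Proof.* Let $B(0)=0$ and $B(t)=\min\{L_*(t),t\}$. Put

$$
\Delta_t=B(t)-B(t-1)\ge0,\qquad I(t)=\sum_{j\le t}\Delta_j/j.
$$

Draw $U$ uniformly from $[0,1/4)$. Include $t$ in the set if $(I(t-1),I(t)]$ meets $U+\frac14\mathbb Z$. This happens with probability at most $4\Delta_t/t$. The expected sum of all included times up to $T$ is thus at most $4B(T)\le4L(T)$.

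The inequality $S_L(s,T)\ge1$ remains true when $L_*$ is replaced by $B$. Indeed, if some term changes, then $B(t_0)=t_0$ for some $s\le t_0<T$. The terms with $t\ge t_0$ then already sum to at least $1$. Exchanging the order of summation gives

$$
1\le\sum_{j\le T}\Delta_j\sum_{t\ge\max\{s,j\}}\frac1{t^2}
\le2\sum_{j\le T}\frac{\Delta_j}{\max\{s,j\}}
\le\frac12+2\sum_{s/4<j\le T}\frac{\Delta_j}{j}.
$$

The last step uses $B(\lfloor s/4\rfloor)\le s/4$. Hence $I(T)-I(\lfloor s/4\rfloor)\ge1/4$, so some time in $(s/4,T]$ is included. $\square$

**Theorem 4.** *Suppose A1 and A2 hold. There is an absolute constant $C$ such that $CL$ is attainable for every $H$-admissible profile $L$.*

*Proof.* Draw the set of Lemma 3 independently of the input. Play greedily up to its first element. After each element $\sigma$, abandon the current run and start Algorithm 1 with this $\sigma$ and $\ell=1$.

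There is nothing to prove when $L(T)\ge T$. Otherwise, apply Lemma 3 with $s=HT^2/L(T)^2$. Condition on the restart times and apply Theorem 2 to the last run. The first $\sigma_T$ steps contribute at most $\sigma_T$ to the regret. Both expected metrics are therefore at most

$$
O\big(\mathbb E\,\sigma_T+T\sqrt{H/s}\big)=O(L(T)).\qquad\square
$$

### 3.3 Necessity under Nonconvex Goals

**Definition 2.** For $\kappa\in(0,1]$, points $a_1,\dots,a_N\in\Psi$ are *$\kappa$-separated* if every probability vector $x$ satisfies

$$
\operatorname{dist}\Big(\sum_ix_ia_i,\Psi\Big)\ge\kappa\big(1-\max_ix_i\big).
$$

**Lemma 5.** *Every nonconvex goal set contains two $\kappa$-separated points for some $\kappa>0$.*

*Proof.* The Bunt–Motzkin theorem states that a closed subset of $\mathbb R^m$ is convex if every point has a unique nearest point in it [12, Section 1.2]. Hence some point $w$ has two nearest points $a_1\ne a_2$ in $\Psi$, at distance $R>0$. For $y=(1-x)a_1+xa_2$ with $x\in[0,1]$,

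$$
\operatorname{dist}(y,\Psi)\ge R-\|y-w\|\ge\frac{R^2-\|y-w\|^2}{2R}=\frac{x(1-x)\|a_1-a_2\|^2}{2R}.
$$

We may take $\kappa=\min\{1,\|a_1-a_2\|^2/(4R)\}$. $\square$

**Theorem 6.** *Suppose $\Psi$ contains $N\ge2$ points that are $\kappa$-separated, and let $h=1+\log N$. There is an absolute constant $C'$ such that $(C'/\kappa)L$ is $h$-admissible for every attainable profile $L$.*

*Proof.* Fix an algorithm attaining $L$. Let $\zeta=\kappa/4$, and fix any $y^\circ\in\Psi$. Given i.i.d. vectors $\xi^t\in\{0,1\}^N$, define, in reward coordinates,

$$
\Omega^t=\{(1-\zeta+\zeta\xi_i^t,\ a_i):1\le i\le N\}\cup\{(0,y^\circ)\}.
$$

Every prefix is a feasible instance. Given its multiset of local sets, its order is uniform. Since the algorithm is not told the horizon, its guarantee applies to every prefix.

We first relate the two metrics to the algorithm's choices. Let $n_0(\tau)$ count the uses of $(0,y^\circ)$ in the first $\tau$ steps. Let $n_i(\tau)$ count the uses of option $i$, with the uses of $(0,y^\circ)$ also credited to option $1$. Call an index $\lambda(\tau)\in\{1,\dots,N\}$ maximizing $n_i(\tau)$ the *leader*, breaking ties by a fixed rule. Define

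$$
M(\tau)=\tau-n_{\lambda(\tau)}(\tau),\qquad
W_i(\tau)=\sum_{t\le\tau}\xi_i^t,\qquad
D(\tau)=\max_iW_i(\tau)-W_{\lambda(\tau)}(\tau).
$$

At horizon $\tau$, separation gives $\mathrm{GoalVio}\ge\kappa M-n_0$. We also have

$$
z^*\ge(1-\zeta)\tau+\zeta\max_iW_i,\qquad
\sum_{t\le\tau}\hat r^t\le(1-\zeta)(\tau-n_0)+\zeta(W_\lambda+M).
$$

Since $\kappa=4\zeta$ and $\zeta\le1/4$, these inequalities imply

$$
\mathrm{Regret}+\tfrac12\mathrm{GoalVio}\ge\zeta(D+M).
$$

Put $L'=6L/\kappa$. Both $D$ and $M$ are nonnegative, and $M$ is nondecreasing in time. Hence

$$
\mathbb ED(\tau)\le L'(\tau),\qquad\mathbb EM(\tau)\le L'_*(\tau). \tag{6}
$$

Next, we bound the price of changing the leader. If $\lambda(\tau)\ne\lambda(\tau+1)$, then

$$
M(\tau+1)\ge n_{\lambda(\tau)}(\tau)=\tau-M(\tau)\ge\tau-M(\tau+1),
$$

so $M(\tau+1)\ge\tau/2$. Consequently, if $1\le s<T$ and $\lambda(s)\ne\lambda(T)$, then for some $\tau\in[s,T)$,

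$$
\sum_{t>s}\frac{M(\min\{t,T\})}{t^2}\ge\frac\tau2\sum_{t\ge\tau+1}\frac1{t^2}\ge\frac14. \tag{7}
$$

Let $K=2^{17}$. Fix $T$ such that $\Lambda:=L'(T)$ satisfies $K\Lambda<T$. We claim that

$$
\max\Big\{\frac{32\Lambda}{T},\ 5\sqrt{\frac hT}\Big\}\le\epsilon\le\frac18
\quad\Longrightarrow\quad
S_{L'}\Big(\frac{h}{64\epsilon^2},\,T\Big)\ge\frac1{32}. \tag{8}
$$

Under $\mathbb P_0$, let all coordinates of $\xi^t$ be independent fair bits. Under $\mathbb P_i$, change the mean of coordinate $i$ to $1/2+\epsilon$. By Hoeffding's inequality, under $\mathbb P_i$ the count $W_i(T)$ exceeds all other counts by at least $\epsilon T/2$, except with probability at most $Ne^{-\epsilon^2T/8}\le1/16$. Together with (6) and Markov's inequality, this gives

$$
\mathbb P_i(\lambda(T)\ne i)\le\frac1{16}+\frac{2\Lambda}{\epsilon T}\le\frac18. \tag{9}
$$

Let $s=\lfloor h/(64\epsilon^2)\rfloor$, so that $1\le s<T$. On the first $s$ steps, the relative entropy of $\mathbb P_i$ with respect to $\mathbb P_0$ is at most $4s\epsilon^2\le h/16<(\log N)/6$. Put $p=N^{-1}\sum_i\mathbb P_i(\lambda(s)=i)$. Data processing and convexity bound the binary relative entropy by

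$$
\mathrm{kl}(p\,\|\,1/N)<(\log N)/6.
$$

On the other hand, $\mathrm{kl}(3/4\,\|\,1/N)\ge(\log N)/6$. For $N=2$, its value exceeds $0.13$. For $N\ge3$, it is at least $\frac34\log N-0.57$. Thus $p<3/4$, and some $i$ has $\mathbb P_i(\lambda(s)=i)<3/4$. By (9),

$$
\mathbb P_i(\lambda(s)\ne\lambda(T))\ge1/8. \tag{10}
$$

Combining (6), (7) and (10) proves (8). Any subfamily of at least two of the points is also $\kappa$-separated. So (8) remains valid with $h'=1+\log N'$ in place of $h$, for $2\le N'\le N$.

We now show that $32\Lambda/T\ge5\sqrt{h/T}$. Suppose not, and choose the largest $N'\le N$ for which $\epsilon:=5\sqrt{h'/T}\le1/8$. Since $T>K$, we have $N'\ge2$. If $N'=N$, then $\epsilon>32\Lambda/T$ by supposition. If $N'<N$, maximality gives $\epsilon>1/16>32\Lambda/T$. In both cases, (8) yields

$$
\frac1{32}\le S_{L'}(T/1600,\,T)\le\frac{3200\Lambda}{T},
$$

which contradicts $T>K\Lambda$.

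We may therefore apply (8) with $\epsilon=32\Lambda/T$. It gives

$$
S_{KL'}\Big(\frac{hT^2}{(K\Lambda)^2},T\Big)\ge K\,S_{L'}\Big(\frac{hT^2}{(256\Lambda)^2},T\Big)\ge1.
$$

Hence $KL'$ is $h$-admissible. $\square$

If $\Psi$ has an interior point, we may use it as $y^\circ$. Every local set then contains a decision at a fixed depth inside $\Psi$, as the strong feasibility assumption of [5] requires.

**Corollary 7.** *For every nonconvex goal set $\Psi$ satisfying A1, there is a constant $K_\Psi$ such that, for every profile $L$:*

(a) *if $L$ is $1$-admissible, then $K_\Psi L$ is attainable;*

(b) *if $L$ is attainable, then $K_\Psi L$ is $1$-admissible.*

*Proof.* For (a), apply Theorem 4 to $\sqrt H\,L$. For (b), combine Lemma 5 with Theorem 6. $\square$

**Example 1** (Optimal Dependence on the Dimension). For $m\ge12$, a sphere of diameter $1$ contains $\lfloor e^{m/16}\rfloor$ points that are $1/8$-separated; see Appendix A. For this goal set, Theorems 4 and 6 show that $m$-admissibility characterizes attainability up to absolute constants. If the goal set consists of just $N\ge2$ of these points, the same holds for $(1+\log N)$-admissibility. Neither choice of $H$ can therefore be improved in general.

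## 4 Rates for Specific Horizon Models

We now evaluate the test for a fixed nonconvex goal set. Constants may depend on $\Psi$ and on the parameters of the rate. The calculations are in Appendix C.

### 4.1 Under an Arbitrary Horizon

Let $\log^{(k)}$ be the $k$-fold iterated logarithm. Let $\log^*n$ be the least $k$ with $\log^{(k)}n\le1$.

**Corollary 8.** *Let $\Psi$ be nonconvex.*

(a) *For each $k\ge1$, there is an algorithm that satisfies, uniformly over feasible instances,*

$$
\mathbb E[\mathrm{Regret}]\le O(1),\qquad
\mathbb E[\mathrm{GoalVio}]=O\Big(\frac{T}{\log T\,\log^{(2)}T\cdots\log^{(k)}T}\Big).
$$

(b) *Every algorithm satisfies $\sum_{T\le n}\mathrm{Loss}(T)/T^2=\Omega(\log^*n)$, and some algorithm makes this sum $O(\log^*n)$. In particular, $\mathrm{Loss}(T)=O(T/(\log T)^{1+\epsilon})$ is impossible for every $\epsilon>0$.*

Together with Remark 1, this shows that a goal set admits a horizon-free bound $O(T^{1-\epsilon})$, for some $\epsilon>0$, if and only if it is convex.

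The violation bound in part (a) cannot be made deterministic, as it is in [5]. To see this, omit the option $(0,y^\circ)$ in the proof of Theorem 6. If $\mathrm{Loss}(T)=o(T)$, then (10) forces, with positive probability, a change of leader after an arbitrarily late time. The violation at that moment is linear in the elapsed time. Random restarts only make it unlikely that the process stops there.

### 4.2 Under a Restricted Set of Horizons

**Example 2.** Suppose the decision maker knows a set containing $T$. We model this by putting $L=\infty$ outside the set. Table 1 lists several cases.

**Table 1:** Loss for Different Sets of Possible Horizons

| Possible horizons | Attainable | Not attainable |
|---|---|---|
| One known value $T$ | $O(T^{2/3})$ | $o(T^{2/3})$ |
| $T_{k+1}=\lceil T_k^\beta\rceil$, with $\beta>1$, $T_1\ge2$ | $O(T^\alpha)$, $\alpha=\max\{2/3,1/\beta\}$ | $o(T^\alpha)$ |
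| Powers of two | $O(T/\log T)$ | $O(T/(\log T)^{1+\epsilon})$ |
| All positive integers | $O(T/\log T)$ | $O(T/(\log T)^{1+\epsilon})$ |

In the second row, the known-horizon rate survives exactly when $\beta\ge3/2$.

## 5 Conclusions

We have characterized, up to constant factors, the guarantees available for ODMPs with a nonconvex goal set and any set of possible horizons. Convexity of the goal is exactly what permits a polynomial horizon-free rate. Without it, the expected loss per step can still tend to zero, but only about as fast as $1/\log T$.

The results concern attainable rates, and we have not optimized constants or running time. Algorithm 1 solves a convexified sample problem at each step. For a general goal set, it also solves a nonconvex problem once per epoch. It remains open whether the same profiles can be attained with one local optimization per step, as in [5], between target updates.

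## A Verifying Separation for the Sphere

Draw $N=\lfloor e^{m/16}\rfloor$ independent uniform vectors $u_i\in\{\pm m^{-1/2}\}^m$. Each pair has inner product above $1/2$ with probability at most $e^{-m/8}$. By a union bound, some outcome has no such pair. For that outcome and any probability vector $x$,

$$
\Big\|\sum_ix_iu_i\Big\|^2\le\frac12+\frac12\sum_ix_i^2\le1-\frac{1-\max_ix_i}{2}.
$$

Put $a_i=u_i/2$. Since $1-\sqrt{1-v}\ge v/2$, the distance from $\sum_ix_ia_i$ to the sphere of radius $1/2$ is at least $(1-\max_ix_i)/8$. The distance to any subset of the sphere is no smaller.

## B Auxiliary Lemmas

In this appendix, $J$ is a uniformly random set of $n$ indices, and $x>0$.

**Lemma 9.** *Let $f_1,\dots,f_T$ be vectors of norm at most $1$ in a normed space, with mean $\bar f$. Suppose the mean of $n$ independent uniform draws from them has expected distance at most $b$ from $\bar f$. Then, with probability at least $1-e^{-x}$,*

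$$
\Big\|\frac1n\sum_{i\in J}f_i-\bar f\Big\|\le b+\sqrt{2x/n}.
$$

*In a Euclidean space, one may take $b=n^{-1/2}$.*

*Proof.* Let $V$ be the distance from the sample mean to $\bar f$. For independent draws, changing one draw changes $V$ by at most $2/n$. The bounded differences estimate [11] gives $\mathbb Ee^{\gamma V}\le\exp(\gamma b+\gamma^2/(2n))$ for $\gamma\ge0$.

Hoeffding's comparison theorem states that the expectation of a convex function of the sample sum is no larger without replacement than with replacement. See [6, Theorem 4], and [15, Proposition A.1.9] for vector spaces. The same estimate therefore holds for $J$, and Markov's inequality gives the tail bound. The Euclidean value of $b$ follows by computing the variance. $\square$

**Lemma 10.** *Let $w_J(u,\rho)=\max_{y\in A_J(\rho)}u^\top y$. With probability at least $1-e^{-x}$,*

$$
\sup_{\|u\|\le1,\ \rho\in[0,1]}|w_J(u,\rho)-w(u,\rho)|=O\big(\sqrt{(m+x)/n}\big).
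$$

*For one fixed unit vector $u$, the same holds with $1$ in place of $m$.*

*Proof.* For $\mu\ge0$, let

$$
g_{u,\mu}(i)=\max\{u^\top y-\mu c:(c,y)\in Z^i\}.
$$

Costs are nonnegative and a greedy point exists, so $|g_{u,\mu}|\le1$ for all $\mu$. Lagrangian duality over the compact convex set of selections gives

$$
w_J(u,\rho)=\inf_{\mu\ge0}\Big\{\mu\rho+\frac1n\sum_{i\in J}g_{u,\mu}(i)\Big\}.
$$

It therefore suffices to bound the deviations of the sample means of $g_{u,\mu}$, uniformly in $u$ and $\mu$.

Let $Q$ be any distribution on the indices, and let $\epsilon\in(0,1]$. The functions are $1$-Lipschitz in $u$, and the unit ball has an $\epsilon/2$-net of size at most $(5/\epsilon)^m$. For fixed $u$, they are pointwise monotone in $\mu$. Any two such functions satisfy

$$
\|g-g'\|_{L^2(Q)}^2\le2\,|\mathbb E_Qg-\mathbb E_Qg'|.
$$

Grouping their means into intervals of length $\epsilon^2/8$ gives an $\epsilon/2$-cover of size at most $17/\epsilon^2$. The whole class thus has an $\epsilon$-cover of size at most $\mathcal N(\epsilon)=17\cdot5^m\epsilon^{-m-2}$, for every $Q$.

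For independent samples from a class bounded by $1$, the uniform entropy inequality [15, Theorem 2.14.1] bounds the expected maximal deviation by

$$
O\Big(n^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon\Big)=O(\sqrt{m/n}).
$$

For fixed $u$, the net is unnecessary and the bound is $O(n^{-1/2})$. Lemma 9, applied in the supremum norm over the class, finishes the proof. $\square$

## C Omitted Proofs

*Proof of Corollary 8.* (a) Let $L(T)=T/(\log T\cdots\log^{(k)}T)$ beyond a fixed large threshold, and let $L(T)=T$ below it. Then $L_*(t)=L(t)$ for large $t$. With $s=(\log T)^4$, comparison with an integral gives

$$
S_L(s,T)\ge\log^{(k+1)}T-\log^{(k+1)}s-o(1)\ge1
$$

for large $T$.

Use the restart times of Lemma 3, with $\ell=1+3\log\sigma$ in the run started at $\sigma$. Play greedily before the first run. By Theorem 2, each run adds at most $O(\sigma^{-2})$ to the expected regret, so the total is bounded. Since $\sigma_T>s/4$ and $\mathbb E\sigma_T\le4L(T)$, the expected violation is

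$$
O\big(L(T)+T\sqrt{(\log s)/s}\big)=O(L(T)).
$$

(b) Given an algorithm, Corollary 7 shows that $L=K_\Psi\max\{1,\mathrm{Loss}\}$ is $1$-admissible. We claim that, for all large $s$,

$$
\sum_{s\le t<e^s}L(t)/t^2\ge1/2.
$$

If $L(t)>t/\sqrt s$ throughout this range, the claim follows from the harmonic sum. Otherwise, some $T$ in the range has $T^2/L(T)^2\ge s$. Admissibility then gives

$$
1\le S_L(s,T)\le\sum_{s\le t\le T}\frac{L(t)}{t^2}+\frac{L(T)}{T},
$$

and the last term is at most $s^{-1/2}$. This proves the claim. The interval $[1,n]$ contains $\log^*n-O(1)$ disjoint ranges of this form. Since $\sum_tt^{-2}$ converges, the lower bound follows.

For the upper bound, restart with $\ell=1$ at the times $\sigma_1=1$ and $\sigma_{j+1}=\lceil e^{\sqrt{\sigma_j}}\rceil$. For $\sigma_j\le T<\sigma_{j+1}$, Theorem 2 gives $\mathrm{Loss}(T)=O(\sigma_j+T/\sqrt{\sigma_j})$. This range contributes

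$$
O\big(1+(\log\sigma_{j+1})/\sqrt{\sigma_j}\big)=O(1)
$$

to the sum. For large $j$, we have $\sigma_{j+2}\ge e^{\sigma_j}$, so only $O(\log^*n)$ ranges meet $[1,n]$. $\square$

*Verification of Table 1.* We apply Corollary 7. For a single horizon with $L(T)=\Lambda<T$, the sum in Definition 1 with $h=1$ is $\Theta(\Lambda^3/T^2)$. This gives the first row.

For the second row, take $L(T_k)=2T_k^\alpha$. Both $T_{k-1}$ and the lower summation limit are at most $T_k^\alpha$. The sum is therefore at least $2T_k^\alpha/(T_k^\alpha+1)\ge1$.

Conversely, suppose a $1$-admissible profile has $L(T_k)=o(T_k^\alpha)$. Its lower summation limit at $T_k$ eventually exceeds $T_k^{2-2\alpha}$. If $\alpha=2/3$, the sum is at most $2L(T_k)^3/T_k^2=o(1)$. If $\alpha=1/\beta$, only boundedly many intervals $(T_{j-1},T_j]$ with $j\le k$ meet the summation range. Each contributes at most $L(T_j)/T_{j-1}=o(1)$, even with the last interval extended to infinity. Both cases contradict admissibility.

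For powers of two, suppose $L(2^j)=O(2^j/j^{1+\epsilon})$. The interval $(2^{j-1},2^j]$ then contributes $O(j^{-1-\epsilon})$, again with the last interval extended to infinity. The lower summation limit tends to infinity, so the sum tends to zero and $L$ is not admissible. The remaining entries follow from Corollary 8. $\square$
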